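# Few-Shot Transfer to Voting Tasks Forces Directional Neural Collapse, up to a Cubic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Small variance along decision axes, measured by directional CDNV, is known to be sufficient for few-shot transfer. We ask when it is necessary. Take $M$ independent binary factors and the downstream tasks given by random weighted votes among them. We prove that if nearest-centroid classification solves these tasks from at most $M^{3-\eta}$ shots, then one affine head, followed by normalization and whitening, directionally collapses almost all of the factors. The encoder is arbitrary, with no assumption on its dimension, smoothness or moments. For linear probes in dimension at most $M^{3-\eta}$ we obtain an equivalence. Up to absolute constants and a vanishing term, the best squared hinge loss equals the average angle between the factor vector and its best affine readout. The exponent $3$ is optimal in both results: with order $M^3$ shots or dimensions, votes can be solved without collapse.

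## 1 Introduction

Neural collapse (Papyan et al., 2020) gives a geometric reason why a few labels can suffice, namely that each class concentrates near its mean. Self-supervised features satisfy something weaker. Luthra, Salunkhe and Galanti (2026), henceforth LSG, show that variance shrinks mainly along the line joining two class means, and that this controls the error of the nearest-class-centroid (NCC) rule. Their model example stores $M$ independent binary factors along $M$ orthogonal axes.

These results derive performance from geometry. They leave open whether an encoder could reach the same performance in a different way.

> **If a frozen representation transfers well to many related tasks, must it be directionally collapsed?**

For one task the answer is no. If $f=y\xi$, with $\xi>0$ independent of the label $y$, the true centroids classify perfectly however variable $\xi$ is. Accuracy constrains the sign of a score, while collapse constrains its magnitude.

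We therefore consider tasks that combine the factors, of the form $\operatorname{sign}\sum_\ell s_\ell y^{(\ell)}$. The orthogonal-factor model solves all of them with linear probes. A wider encoder has much more freedom, since its probe may depend on $s$ in any way and only signs are prescribed. We show that this freedom offers no way to avoid collapse until the width, or the number of shots, is essentially cubic in $M$.

### 1.1 Contributions

- **A converse to few-shot guarantees.** Small NCC error on random votes, from at most $M^{3-\eta}$ shots, forces directional collapse after a projection head (Theorem 4.2).
- **An equivalence for linear probes.** Below dimension $M^{3-\eta}$, probe loss and angular distance from the orthogonal-factor model agree up to constants and a vanishing term (Theorem 4.3).
- **A sharp exponent.** Both conclusions fail at order $M^3$ (Theorem 4.4).

## 2 Related Work

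**Directional collapse.** Galanti et al. (2022) bound few-shot error by the class-distance-normalized variance (CDNV). Luthra, Yang and Galanti (2025) introduce its directional version, and LSG sharpen the bounds and derive near-orthogonality of decision axes. Luthra, Bryant, Zhu and Galanti (2026) show that, after whitening, directional CDNV is determined by how well the label can be linearly regressed. We use their identity in Lemma 4.1. Our problem is to obtain such a regression from classification performance alone.

**Linear structure from many tasks.** Johnston and Fusi (2023) observed that networks trained on random halfspaces of latent variables come to encode those variables linearly. Our task family follows theirs. Vafidis et al. (2025) prove decodability when the system outputs posterior probabilities under nonzero observation noise, and they note that their formulas fail without noise. Linear identifiability theorems (Roeder et al., 2021; Lachapelle et al., 2023) also start from equality of conditional distributions.

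Uselis et al. (2026) prove that linear, orthogonal factors are necessary for compositional generalization. They assume that retraining on any admissible dataset leaves every posterior unchanged. In each of these theorems, the hypothesis constrains the values of the scores. Here the labels are noiseless, a constant error is allowed, and correct scores may be arbitrarily large. A bound on width or shots is then unavoidable, and we determine its exponent.

**Techniques.** Pairing a score with a test function of the same sign is the dual-witness method for threshold functions (Aspnes et al., 1994). Forster (2002) and Razborov and Sherstov (2010) use rescaling and spectral estimates to rule out low-rank sign representations. We use related ideas to describe the representations that do exist. Our rescaling is a regularized form of the scatter estimator of Maronna (1976).

## 3 Problem Setup

Let $x\sim P$, and let $y^{(1)},\dots,y^{(M)}:\mathcal X\to\{\pm1\}$ be mutually independent balanced labelings, called *factors*. Write $y=(y^{(\ell)})_\ell$ and $\bar y=y/\sqrt M$. A *random vote* is the task
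$$y_s(x)=\operatorname{sign}\langle s,\bar y(x)\rangle,\qquad s\sim N(0,I_M).$$
Almost surely it has no ties and is balanced. A representation is any measurable $f:\mathcal X\to\mathbb R^d$, and it may depend on nuisance variables as well as on $y$. Put $\bar f=(f,1)$.

**Downstream classifiers.** NCC draws $m$ independent examples from each class of $y_s$ and predicts the class with the closer empirical mean, with ties going to $+1$. Let $\mathrm{err}^{\mathrm{NCC}}_m(f)$ be its error, averaged over the vote, the support set and the test point.

For linear probes and $p\in\{1,2\}$, define
$$\mathcal L_p(f)=\inf_{c,w}\ \mathbb E_{s,x}\big(1-y_s(x)\,c(x)\langle w_s,\bar f(x)\rangle\big)_+^p .$$
Here $s\mapsto w_s$ is any measurable map, and $c(x)>0$ is a scale shared by all votes. Ordinary probes have $c\equiv1$. Since $(1-z)_+\le2\log(1+e^{-z})$, a small logistic loss also makes $\mathcal L_1$ small.

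## 4 Theoretical Analysis

### 4.1 Background

Let $g$ be a square-integrable representation. For factor $\ell$, let $\mu_\pm$ and $\Sigma_\pm$ be the class means and covariances, and let $u$ be the unit vector along $\mu_+-\mu_-$. Averaging the directional CDNV of LSG over the two classes gives $\tilde V_\ell$, and we set
$$\tilde V_\ell=\frac{u^\top(\Sigma_++\Sigma_-)u}{2|\mu_+-\mu_-|^2},\qquad \mathcal V(g)=\frac1M\sum_{\ell=1}^M\frac{4\tilde V_\ell}{1+4\tilde V_\ell}.$$
A summand is $1$ when the means coincide. Each summand is LSG's Cantelli bound on the known-centroid error.

Linear separability survives invertible linear maps and positive rescaling of individual examples, while $\tilde V_\ell$ does not. A converse must allow for these operations. Let $\mathcal V^*(f)$ be the infimum of $\mathcal V(g)$ over square-integrable $g(x)=c(x)L\bar f(x)$, with $c$ scalar and $L$ a matrix. The same $c$ and $L$ must serve all $M$ factors.

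We will control this through the *misalignment*
$$\mathcal A(f)=\inf_{B\in\mathbb R^{M\times(d+1)}}\mathbb E\,\angle\big(B\bar f(x),\bar y(x)\big).$$
An angle with the zero vector is $\pi/2$, and the zero vector normalizes to itself.

**Lemma 4.1.**

(a) For any $B$, let $g=B\bar f/|B\bar f|$ and let $g'$ be its whitening. Then
$$\mathcal V(g')\le\mathbb E|g-\bar y|^2\le2\,\mathbb E\angle(B\bar f,\bar y).$$
In particular, $\mathcal V^*(f)\le2\mathcal A(f)$.

(b) $\sqrt{\mathcal V^*(f)}\ \ge\ \inf_{B\in\mathbb R^{M\times d}}\big(\mathbb E\sin^2\angle(Bf,\bar y)\big)^{1/2}-\sqrt{2/M}$.

Thus small $\mathcal A$ means that a normalized affine head outputs the orthogonal-factor model, up to a small residual.

### 4.2 Results

Throughout, $C$ denotes an absolute constant, $\eta\in(0,1]$ is fixed, and $M\ge M_0(\eta)$.

**Theorem 4.2 (Few-shot transfer forces collapse).** For every representation $f$, of any dimension, and every $m\le M^{3-\eta}$,
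$$\tfrac12\mathcal V^*(f)\ \le\ \mathcal A(f)\ \le\ C\,\mathrm{err}^{\mathrm{NCC}}_m(f)^{1/6}+M^{-\eta/50}.$$

**Theorem 4.3 (Probe loss is equivalent to misalignment).** If $d\le M^{3-\eta}$, then
$$C^{-1}\mathcal L_2(f)\ \le\ \mathcal A(f)\ \le\ C\min\{\mathcal L_2(f),\ \mathcal L_1(f)\log M\}+M^{-\eta/50}.$$
The upper bound also holds in every dimension if $\mathcal L_p(f)$ is replaced by the expected loss of an $m$-shot linear learner, provided $m\le M^{3-\eta}$ and the learned weight vector lies in the span of the support features. The intercept is unrestricted.

The span condition covers support vector machines, ridge-penalized logistic regression, and gradient descent started at zero. If all votes are strictly linearly separable, scaling up the probes gives $\mathcal L_2=0$. So in dimension at most $M^{3-\eta}$, separability alone forces $\mathcal V^*(f)\le2M^{-\eta/50}$.

**Why the exponent is three.** Fix $x$ and regard the score as a function of the Gaussian vector $s$. Its linear Hermite component is an affine function of $f(x)$, and this supplies the head. If that component points away from $\bar y(x)$, higher components must repair the signs. Votes are odd in $s$, so the repair starts in degree three. As $x$ varies, the required cubic tensors spread over about $M^3$ dimensions, and a smaller space of scores cannot follow them.

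### 4.3 Transfer without collapse

**Theorem 4.4 (The exponent is optimal).** There is an absolute $c_0>0$ with the following properties.

(a) For every large $M$ divisible by $3$, some data distribution and representation of dimension $\binom{M+2}{3}$ make all votes strictly linearly separable, while $\mathcal V^*(f)\ge c_0$.

(b) For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$ such that, for all sufficiently large $M$ divisible by $3$, some data distribution and representation satisfy $\mathrm{err}^{\mathrm{NCC}}_m(f)\le\varepsilon$ for all $m\ge K_\varepsilon M^3$, while $\mathcal V^*(f)\ge c_0$.

Theorem 4.2 uses classification error, whereas Theorem 4.3 uses a surrogate loss. This difference cannot be removed, because an unrestricted probe can avoid corrupted coordinates.

**Proposition 4.5.** For every $\varepsilon\in(0,1)$ and infinitely many $M$, some data distribution and representation of dimension $O_\varepsilon(M)$ admit linear probes with average classification error at most $\varepsilon$ on random votes, while $\mathcal V^*(f)\ge1-\varepsilon$.

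**Scope.** The results are asymptotic in $M$, and the exponents $1/6$ and $1/50$ are not optimized. The head is constructed using labels, and collapse is measured after that head, on average over the factors.

## Impact Statement

This paper is mathematical and reports no experiments. We foresee no direct societal consequences.

## References

- Aspnes, Beigel, Furst, Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
- Boas. *Entire Functions*. Academic Press, 1954.
- Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- Galanti, György, Hutter. On the role of neural collapse in transfer learning. ICLR, 2022.
- Johnston, Fusi. Abstract representations emerge naturally in neural networks trained to perform multiple tasks. *Nature Communications*, 2023.
- Lachapelle et al. Synergies between disentanglement and sparsity. ICML, 2023. arXiv:2211.14666.
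- Luthra, Bryant, Zhu, Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
- Luthra, Salunkhe, Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.
- Luthra, Yang, Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. arXiv:2506.04411, 2025.
- Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 1976.
- O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Papyan, Han, Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- Razborov, Sherstov. The sign-rank of AC⁰. *SIAM Journal on Computing*, 2010.
- Roeder, Metz, Kingma. On linear identifiability of learned representations. ICML, 2021.
- Uselis, Dittadi, Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. ICML, 2026. arXiv:2602.24264.
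- Vafidis, Bhargava, Rangel. Disentangling representations through multi-task learning. ICLR, 2025. arXiv:2407.11249.

## Appendix A. Proofs

Norms and inner products of functions of $s$ refer to Gaussian measure. Let $H_j$ be the orthonormal Hermite polynomials, and let $u^{=n}$ be the degree-$n$ Hermite component of $u$. We use three standard facts.

- **Hypercontractivity** (O'Donnell, 2014, Chs. 9 and 11). For $0<\theta\le1$, we have $\sum_n\theta^n\|u^{=n}\|_2^2\le\|u\|_{1+\theta}^2$. A polynomial of degree $n$ satisfies $\|u\|_4\le3^{n/2}\|u\|_2$.
- **Hermite tensors.** The map $H_n(\langle s,v\rangle)\mapsto v^{\otimes n}$, for unit $v$, extends to an isometry onto the symmetric tensors. For orthonormal $v,e$, it sends $H_j(\langle s,v\rangle)H_k(\langle s,e\rangle)$ to $\binom{j+k}{j}^{1/2}\operatorname{Sym}(v^{\otimes j}\otimes e^{\otimes k})$.
- **Bernstein's inequality** (Boas, 1954, Ch. 11). If a Schwartz function $\psi$ has Fourier support in $[-R,R]$, then $\|\psi'\|_{L^p(\mathbb R)}\le R\|\psi\|_{L^p(\mathbb R)}$ for $p=1,\infty$.

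Set $\tau=M^{-\eta/44}$. Then $M^{-\eta/4}=\tau^{11}$, and $C\tau\le M^{-\eta/50}$ for large $M$. All $o(1)$ terms are uniform over representations.

### A.1 Proof of Lemma 4.1

The projection of a representation on the decision axis of factor $\ell$ has squared correlation $1/(1+4\tilde V_\ell)$ with $y^{(\ell)}$. Affine regression on this projection therefore has mean squared error $4\tilde V_\ell/(1+4\tilde V_\ell)$. Hence
$$\mathcal V(g)\ge\min_{W,h}\mathbb E|Wg+h-\bar y|^2 .$$
Equality holds for whitened $g$, because the decision axis is then the least-squares direction. This gives (a), using $|g-\bar y|\le\min\{2,\angle(g,\bar y)\}$.

For (b), take $g=cL\bar f$ and write the minimizer as $Wg+h=c(B_0f+b_0)+h$. Let $\Pi$ project onto $\{b_0,h\}^\perp$. Since $\mathbb E\bar y\bar y^\top=I/M$,
$$\big(\mathbb E|c\,\Pi B_0f-\bar y|^2\big)^{1/2}\le\sqrt{\mathcal V(g)}+\sqrt{2/M}.$$
Finally, $|cv-\bar y|\ge\sin\angle(v,\bar y)$ for all $c$ and $v$. ∎

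### A.2 A test function

The following function has the sign of $t$, although its linear part points almost entirely along $r$.

**Lemma A.1.** Let $t,r$ be independent standard Gaussians. There is an absolute $C_0$ such that, for each $\delta\in[\tau,1]$, some function $\phi_\delta(t,r)$ satisfies:

1. $t\phi_\delta\ge0$ and $|\phi_\delta|\le C(1+|t|+r^2)/\delta$.
2. $\|\phi_\delta\|_1\ge\sqrt{2/\pi}$ and $\|\phi_\delta\|_2\le C\delta^{-1/2}$.
3. We have
$$\phi_\delta=C_0\delta t-r+\sum_{j\ge2,\ j+k\ge3}c_{jk}H_j(t)H_k(r)+\phi^{\rm tail},$$
where $|c_{jk}|\le C\tau^{-3}(2\tau^{-2})^j/\sqrt{j!\,k!}$ and $\|\phi^{\rm tail}\|_2\le M^{-5}$.

*Proof.* Fix an even Schwartz probability density $\omega$ with Fourier support in $[-1,1]$. For instance, normalize the square of the Fourier transform of an even smooth bump on $[-\frac12,\frac12]$. For even $p$ and $0<h\le1$, we have $m_p(h):=\mathbb E[t^p\omega(t/h)]\asymp h^{p+1}$.

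For $v\in\mathbb R$, put $h=\delta/(1+|v|)$ and
$$\psi_v(t)=\frac{\delta}{m_2(h)}\;t\,\omega(t/h)\Big(1-\frac{vt}{2\delta}\Big)^2 .$$
Expanding the square gives
$$\mathbb E\psi_v=-v,\qquad \mathbb E[t\psi_v]=\delta+\frac{v^2m_4(h)}{4\delta\, m_2(h)}\le C_0\delta .$$
With $z=t/h$, we also have $|\psi_v(t)|\le C\delta h^{-2}|z|(1+|z|)^2\omega(z)$. Therefore
$$\|\psi_v\|_\infty\le C(1+|v|)^2/\delta,\qquad\|\psi_v\|_2^2\le C(1+|v|)^3/\delta. \tag{1}$$

Let $\kappa_v=C_0\delta-\mathbb E[t\psi_v]\in[0,C_0\delta]$, and define
$$\phi_\delta(t,r)=\int\big(\psi_v(t)+\kappa_vt\big)\,\omega(r-v)\,dv .$$
Then $t\phi_\delta\ge0$. For every $r$, we have $\mathbb E_t\phi_\delta=-r$ and $\mathbb E_t[t\phi_\delta]=C_0\delta$. In particular, $\|\phi_\delta\|_1\ge\mathbb E|r|=\sqrt{2/\pi}$. The other bounds in items 1 and 2 follow from (1) and Jensen's inequality.

The two identities also show that the Hermite terms with $j\le1$ sum to $C_0\delta t-r$. The terms with $j\ge2$ come only from $\psi_v$. Split the integral of $\psi_v$ into $\phi'+\phi''$, according to whether $|v|\le1/\tau$.

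The variable $v=r+\zeta$, with $\zeta\sim\omega$ independent, has all moments finite. So (1) and Jensen's inequality give $\|\phi''\|_2\le C_N\tau^N$ for every $N$. Let $\phi^{\rm tail}$ be the part of $\phi''$ with $j\ge2$.

For $|v|\le1/\tau$, the function $\psi_v$ is bounded by $C\tau^{-3}$ and has Fourier support in $[-2\tau^{-2},2\tau^{-2}]$. Bernstein's inequality, applied to $\psi_v$ and to $\omega$, gives
$$|\partial_t^j\partial_r^k\phi'|\le C\tau^{-3}(2\tau^{-2})^j .$$
Gaussian integration by parts gives $c_{jk}=\mathbb E[\partial_t^j\partial_r^k\phi']/\sqrt{j!\,k!}$. Finally, $\phi'(-t,-r)=-\phi'(t,r)$, so $c_{20}=0$. ∎

### A.3 Low-rank scores have an aligned linear part

For an input $x$ and a unit vector $e\perp\bar y(x)$, write $t=\langle s,\bar y(x)\rangle$ and $r=\langle s,e\rangle$.

**Proposition A.2.** Let the functions $u_x(s)$ lie in a fixed space of dimension $D\le5M^{3-\eta}$, with $\|u_x\|_1\le1$ and $\|u_x\|_2\le M^4$. Let $\delta:\mathcal X\to[\tau,1]$. Suppose that for every $x$ in a set $G$ and every unit $e\perp\bar y(x)$,
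$$\langle u_x,\operatorname{sign}t\rangle\ge\tfrac14,\qquad\langle u_x,\phi_{\delta(x)}(t,r)\rangle\ge-\delta(x). \tag{2}$$
Put $a(x)=\mathbb E_s[s\,u_x(s)]$. Then some fixed orthogonal projection $\Pi$ satisfies
$$\mathbb E\angle(\Pi a,\bar y)\le C\big(\mathbb E\delta+P(G^c)\big).$$

*Proof.* Take $\theta=(\log M)^{-1/2}$. Interpolation gives $\|u_x\|_{1+\theta}\le M^{8\theta}$, so hypercontractivity yields
$$\|u_x^{=n}\|_2\le M^{8\theta}\theta^{-n/2}. \tag{3}$$
In particular, $|a(x)|\le M^{o(1)}$.

**Choosing the test direction.** Write $a=\alpha\bar y+a_\perp$, with $a_\perp\perp\bar y$. Let $\Pi$ remove the top $\lceil\tau^2M\rceil$ eigenvectors of $\mathbb E[a_\perp a_\perp^\top]$, and put $z=\Pi a_\perp$. Then
$$\mathbb E|(I-\Pi)\bar y|\le2\tau,\qquad\|\mathbb Ezz^\top\|_{\rm op}\le\tau^{-2}M^{-1+o(1)}. \tag{4}$$
Let $z_\perp=z-\langle z,\bar y\rangle\bar y$. Since $\mathbb E\bar y\bar y^\top=I/M$, the second bound also holds for $z_\perp$. Moreover,
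$$\langle z_\perp,a\rangle=\langle z,a_\perp\rangle=|z|^2 .$$
On $\Omega=\{|z|\ge\tau\}$, this forces $|z_\perp|\ge\tau^2M^{-o(1)}$. Set $e=z_\perp/|z_\perp|$ on $\Omega$, and $e=0$ elsewhere. Then
$$\langle a,e\rangle\ge|z|\ \text{ on }\Omega,\qquad\|\mathbb Eee^\top\|_{\rm op}\le\tau^{-6}M^{-1+o(1)}. \tag{5}$$

**Using low rank.** Suppose vectors $T_x$ of norm at most $\Lambda$ lie in a $D$-dimensional subspace of a Hilbert space, with orthogonal projection $Q$. Let $Z_x$ be any bounded family of vectors, and let $x'$ be an independent copy of $x$. Cauchy–Schwarz gives
$$\mathbb E|\langle T_x,Z_x\rangle|\le\Lambda\sqrt{\operatorname{tr}(Q\,\mathbb EZ_xZ_x^\top)}\le\Lambda\big(D\,\mathbb E\langle Z_x,Z_{x'}\rangle^2\big)^{1/4}. \tag{6}$$

Apply this to the tensor of $u_x^{=j+k}$ and to $Z_x=\bar y^{\otimes j}\otimes e^{\otimes k}$. With $\rho=\langle\bar y(x),\bar y(x')\rangle$, (3) gives
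$$\mathbb E\,1_\Omega|\langle u_x,H_j(t)H_k(r)\rangle|\le M^{8\theta}(2/\theta)^{(j+k)/2}(Dp_{jk})^{1/4}, \tag{7}$$
where $p_{jk}=\mathbb E[\rho^{2j}\langle e(x),e(x')\rangle^{2k}]$. For $k=0$ the indicator may be dropped.

The even moments of a normalized Rademacher sum are at most the Gaussian ones. Also, $|\rho|\le M^{-1/2}\log M$ except with probability $2e^{-(\log M)^2/2}$. Together with (5), these facts give
$$p_{jk}\le2^jj!\,M^{-j},\qquad p_{2k}\le\tau^{-6}M^{-3+o(1)}\quad(k\ge1). \tag{8}$$

**Bounding the nonlinear terms.** Define
$$R_1=\langle u_x,\operatorname{sign}t\rangle-\sqrt{2/\pi}\,\alpha,\qquad R_2=1_\Omega\big(\langle u_x,\phi_\delta\rangle-C_0\delta\alpha+\langle a,e\rangle\big).$$

The Hermite expansion of $\operatorname{sign}t$ has only odd terms. By (7) and (8), degrees $3\le j<25$ contribute at most $M^{-\eta/4+o(1)}$ to $\mathbb E|R_1|$. The remaining tail $Z_x$ satisfies $|\langle Z_x,Z_{x'}\rangle|\le|\rho|^{25}$. By (6), it contributes at most $CM^4(M^3M^{-25})^{1/4}$. Thus $\mathbb E|R_1|\le\tau$.

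For $R_2$, combine item 3 of Lemma A.1 with (7) and (8). By Cauchy–Schwarz, the sum over $k$ costs
$$\sum_k\frac{(2/\theta)^{k/2}}{\sqrt{k!}}\le\sqrt2\,e^{2/\theta}=M^{o(1)}.$$
The terms with $j=2$ contribute at most $\tau^{-17/2}M^{-\eta/4+o(1)}$. Those with $j\ge3$ contribute at most
$$M^{o(1)}\tau^{-3}D^{1/4}\sum_{j\ge3}\big(C\tau^{-2}\theta^{-1/2}M^{-1/4}\big)^j\le\tau^{-9}M^{-\eta/4+o(1)} .$$
The function $\phi^{\rm tail}$ contributes at most $1/M$. Since $M^{-\eta/4}=\tau^{11}$, we get $\mathbb E|R_2|\le\tau$.

**Conclusion.** On $G\cap\{|R_1|\le1/20\}$, conditions (2) and (5) give
$$\alpha\ge\tfrac15,\qquad|z|\le\tau+C_0\delta\alpha+\delta+|R_2|.$$
On this event,
$$\angle(\Pi a,\bar y)\le\pi\,|\Pi a/\alpha-\bar y|\le\pi\big(|(I-\Pi)\bar y|+|z|/\alpha\big).$$
Its complement has probability at most $P(G^c)+20\tau$. Take expectations, using (4) and $\tau\le\delta$. ∎

### A.4 A common pool of support examples

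Draw independent pairs $(x_i,x_i^*)$ for $i\le2m$. Here $x_i\sim P$, and $x_i^*$ is drawn from $P$ conditioned on $y=-y(x_i)$. Both members have marginal $P$, and every vote gives them opposite labels.

Given $s$, select the positive member of each of the first $m$ pairs and the negative member of each remaining pair. For each $s$, this produces a support set with exactly the required distribution. The pool itself does not depend on $s$.

### A.5 Proof of Theorem 4.2

Let $\varepsilon=2\,\mathrm{err}^{\mathrm{NCC}}_m(f)$ and $v_i=\bar y(x_i)$. By Hoeffding's inequality, with probability at least $1/2$ the pool satisfies $|\langle v_i,v_j\rangle|\le M^{-1/3}$ for all $i\ne j$. Fix such a pool with average error at most $\varepsilon$. Let $\varepsilon(x)$ be the probability over $s$ of an error at $x$.

NCC predicts the sign of $F_x(s)-b(s)$, where
$$F_x=\langle\hat\mu_+-\hat\mu_-,f(x)\rangle,\qquad b=\tfrac12\big(|\hat\mu_+|^2-|\hat\mu_-|^2\big).$$
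Put $t_i=\langle s,v_i\rangle$. Every $F_x$ belongs to $\mathcal S=\operatorname{span}\{1,\operatorname{sign}t_1,\dots,\operatorname{sign}t_{2m}\}$.

**Moments on $\mathcal S$.** We claim that $\|F\|_4\le C\|F\|_2$ for all $F\in\mathcal S$.

Let $Q$ be the part of the sign function of Hermite degree above $21$. The projection of $v_i$ on the span of at most three other $v_j$ has length $\kappa\le2M^{-1/3}$. Conditioning on the corresponding $t_j$ multiplies the norm of $H_n(t_i)$ by $\kappa^n$. So the conditional expectation of $Q(t_i)$ has $L^2$ norm at most $CM^{-7}$.

Write $F=k_0+\sum_ik_i\operatorname{sign}t_i$ and $S=\sum_ik_iQ(t_i)$, and let $k=(k_1,\dots,k_{2m})$. In $\mathbb ES^4$, the terms with an index occurring exactly once total at most $CM^{-7}(2m)^2|k|^4$. The other terms total at most $C|k|^4$. Similarly,
$$\mathbb ES^2\ge\big(\|Q\|_2^2-CmM^{-7}\big)|k|^2 .$$
Hence $\|S\|_4\le C\|S\|_2$. The function $F-S$ is a polynomial of degree at most $21$ and is orthogonal to $S$, so hypercontractivity proves the claim.

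By Paley–Zygmund, there is an absolute $c_1\in(0,\frac14]$ with $\Pr(|F|\ge\|F\|_2/2)\ge3c_1$ for all $F\in\mathcal S$. Let $q(x)$ be the least number with $\Pr_s(|F_x-b|>q(x))\le c_1$. Then $\|F_x-F_{x'}\|_2\le2(q(x)+q(x'))$, and therefore
$$\|F_x-F_{x'}\|_4\le C\big(q(x)+q(x')\big). \tag{9}$$

**Controlling the intercept.** Put $\gamma=C_1(\varepsilon+1/M)$, with $C_1$ a large absolute constant. If $\gamma\ge1$, the theorem is trivial. Otherwise choose $q_*$ with $P(q<q_*)\le\gamma\le P(q\le q_*)$. Let $P_*$ be $P$ conditioned on $q\le q_*$. Its density is at most $1/\gamma$.

Let $E$ be the set of $s$ for which NCC predicts each class with $P_*$-probability at least $1/4$. Outside $E$, either the $P_*$-error is at least $1/8$ or $|\mathbb E_*y_s|\ge1/4$. The mean $P_*$-error is at most $1/C_1$. Also,
$$\mathbb E_s(\mathbb E_*y_s)^2=\mathbb E_{x,x'\sim P_*}\tfrac2\pi\arcsin\rho\le\mathbb E_{x,x'\sim P_*}|\rho|\le(\gamma M)^{-1/2}\le C_1^{-1/2}.$$
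Thus $\Pr(E^c)\le c_1/2$ when $C_1$ is large enough.

Set $A_x=(F_x-b)1_E$. These functions span at most $2m+2$ dimensions, and $\|A_x\|_1\ge c_1q(x)/2$. For $s\in E$, the number $b(s)$ lies between $F_x(s)$ and $F_{x'}(s)$ with probability at least $1/4$ over $x'\sim P_*$. Hence $A_x^4\le4\,\mathbb E_{x'\sim P_*}(F_x-F_{x'})^4$, and (9) gives
$$\|A_x\|_4\le C\big(q(x)+q_*\big).$$

**Applying Proposition A.2.** If $q(x)=0$, NCC ties at $x$ with probability at least $3/4$, so $\varepsilon(x)\ge1/4$. Therefore $G_0=\{q\ge q_*,\ q>0\}$ has probability at least $1-\gamma-4\varepsilon$.

Let $u_x=A_x/\|A_x\|_1$ on $G_0$, and $u_x=0$ elsewhere. Then $\|u_x\|_4\le C$. The negative part of $y_su_x$ is supported on errors, so its $L^2$ norm is at most $C\varepsilon(x)^{1/4}$. On $G_0$, it follows that
$$\langle u_x,\operatorname{sign}t\rangle\ge1-C\varepsilon(x)^{1/4},\qquad\langle u_x,\phi_\delta\rangle\ge-C\varepsilon(x)^{1/4}\delta^{-1/2}.$$
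Thus (2) holds with $\delta=\min\{1,\tau+C_2\varepsilon(x)^{1/6}\}$ and $G=G_0\cap\{\delta<1\}$, for a large absolute $C_2$.

On $G_0$, the vector $a(x)$ is a positive multiple of $\mathbb E_s[sA_x(s)]$, which is linear in $\bar f(x)$. Proposition A.2 and Jensen's inequality give $\mathcal A(f)\le C(\varepsilon^{1/6}+\tau)$. The first inequality of the theorem is Lemma 4.1(a). ∎

### A.6 Proof of Theorem 4.3

**Reduction.** It suffices to prove the upper bound for any given $c$ and $w$, with losses $L_1,L_2$, such that the vectors $w_s$ span $D\le5M^{3-\eta}$ dimensions. This covers $d\le M^{3-\eta}$.

For an $m$-shot learner, treat each loss separately. Fix a pool from A.4, and the learner's randomness, for which that loss is at most its expectation. The probes then span at most $4m+1$ dimensions.

**Rescaling the probes.** Put $F=c\bar f$. Choose $K$ so that each of $|F(x)|>K$ and $|w_s|>K$ has probability at most $1/M$. Replace $w_s$ by zero on the second event.

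Brouwer's theorem, on the compact convex set $K^{-2}I\preceq\Sigma\preceq(K^{-2}+K^2)I$, gives a solution of
$$\Sigma=K^{-2}I+\mathbb E[\lambda_s^2w_sw_s^\top],\qquad\lambda_s=\min\big\{1,\ M^2(w_s^\top\Sigma^{-1}w_s)^{-1/2}\big\}.$$
The matrix $\Sigma-K^{-2}I$ has rank at most $D$, so
$$\mathbb E\min\{w_s^\top\Sigma^{-1}w_s,\,M^4\}=\operatorname{tr}(I-K^{-2}\Sigma^{-1})\le D.$$
Hence $\Pr(\lambda_s<1)\le1/M$.

Set $A_x(s)=\lambda_s\langle w_s,F(x)\rangle$ and $\ell_p(x)=\mathbb E_s(1-y_sA_x)_+^p$. Shrinking a score increases its loss by at most $1$, so $\mathbb E\ell_p\le L_p+2/M$.

When $|F(x)|\le K$, Cauchy–Schwarz gives
$$\|A_x\|_\infty^2\le M^4F^\top\Sigma F\le M^4\big(1+\|A_x\|_1\|A_x\|_\infty\big).$$
Thus $\|A_x\|_\infty\le M^4(1+\|A_x\|_1)$. Put $u_x=A_x/(1+\|A_x\|_1)$ for these $x$, and $u_x=0$ otherwise. The norm hypotheses of Proposition A.2 hold.

**Checking (2).** Let $q=(1-y_sA_x)_+$. We have both $y_sA_x\ge1-q$ and $y_sA_x\ge|A_x|-2q$. Adding and integrating,
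$$2\langle A_x,\operatorname{sign}t\rangle\ge1+\|A_x\|_1-3\ell_1(x).$$
So the first condition holds whenever $\ell_1\le1/6$, and in particular whenever $\ell_2\le1/36$.

For the squared hinge loss, take $\delta=\min\{1,\tau+C_3\ell_2\}$ with $C_3$ large. If $\delta<1$, Lemma A.1 gives
$$\langle A_x,\phi_\delta\rangle\ge\|\phi_\delta\|_1-\|q\|_2\|\phi_\delta\|_2\ge\sqrt{2/\pi}-C\sqrt{\ell_2/\delta}\ge0 .$$

For the hinge loss, take $\delta=\min\{1,\tau+C_3\ell_1\log M\}$. Let $J$ be the event $|t|,|r|\le10\sqrt{\log M}$. Then $|\phi_\delta|\le C\delta^{-1}\log M$ on $J$, and $\|\phi_\delta1_{J^c}\|_2\le M^{-10}$. If $\delta<1$,
$$\langle A_x,\phi_\delta1_J\rangle\ge\tfrac12-C\ell_1\delta^{-1}\log M\ge0,\qquad|\langle u_x,\phi_\delta1_{J^c}\rangle|\le M^{-6}\le\delta .$$

In either case, (2) holds on $G=\{\delta<1,\ |F|\le K\}$, and $P(G^c)\le\mathbb E\delta+1/M$. On $G$, the vector $a(x)$ is a positive multiple of $\mathbb E[\lambda_ss\,w_s^\top]\bar f(x)$. Proposition A.2 gives the upper bound.

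**The lower bound.** Fix $B$ and $\iota>0$. Let $\vartheta(x)=\angle(B\bar f,\bar y)$, and use $w_s=B^\top s$.

If $\vartheta\le\pi/3$, put $c=1/((\vartheta+\iota)|B\bar f|)$. For a suitable unit $e\perp\bar y$, the signed score is at least $|t|/(2(\vartheta+\iota))-|r|$. The loss at $x$ is then at most
$$\mathbb E\big[(1+|r|)^2\,1\{|t|\le2(\vartheta+\iota)(1+|r|)\}\big]\le C(\vartheta+\iota).$$
Otherwise put $c=1/(1+|B\bar f|)$, which gives loss at most $4\le C\vartheta$. Average over $x$, let $\iota\to0$, and minimize over $B$. ∎

## Appendix B. Optimality of the Exponent 3

### B.1 Proof of Theorem 4.4(a)

Split $[M]$ into three equal blocks. Let $U\in\mathbb R^{M\times3}$ have its $k$th column supported on block $k$, with independent uniform entries $\pm\sqrt{3/M}$ there. Then $U$ is an isometry.

Independently, draw $\sigma$ uniformly from $\{\pm1\}^3/\sqrt3$, and draw $\zeta$ uniformly from the six vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$. Set
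$$x=(U,\sigma,\zeta),\qquad\bar y=U\sigma,\qquad f(x)=\operatorname{Sym}(U\sigma\otimes U\zeta\otimes U\zeta).$$
Then $y$ is uniform on the cube. The probe $s^{\otimes3}$ has score
$$\Psi_x(s)=\langle s,\bar y\rangle\langle s,U\zeta\rangle^2,$$
which strictly separates $y_s$ for almost every $s$.

By Lemma 4.1(b), it remains to bound $\mathbb E_{\sigma,\zeta}\sin^2\angle(Bf,\bar y)$ below, uniformly in $U$, $B$ and $M$.

For fixed $U$, the features lie in a copy of the ten-dimensional space of cubic forms in three variables, where $f=\sigma\zeta^2$. The image of this space under $B$, together with the range of $U$, spans at most $13$ dimensions. So we may regard $B$ as a map $T$ from cubic forms to $\mathbb R^{13}\supset\mathbb R^3$.

If there were no positive lower bound, normalization and compactness would give $T\ne0$ with $T(\sigma\zeta^2)\in\mathbb R\sigma$ for all $\sigma,\zeta$. The six squares $\zeta^2$ span the quadratic forms, so $T(\sigma q)\in\mathbb R\sigma$ for every quadratic $q$. For nonparallel $\sigma,\sigma'$ and any linear form $l$, it follows that
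$$T(\sigma\sigma'l)\in\mathbb R\sigma\cap\mathbb R\sigma'=\{0\}.$$
Choose vertices $\sigma_1,\dots,\sigma_4$ of a regular tetrahedron in the cube. They span $\mathbb R^3$, and $\sigma_i^2=-\sum_{j\ne i}\sigma_i\sigma_j$. Hence the products $\sigma_i\sigma_j$ with $i\ne j$ span all quadratics. This forces $T=0$, a contradiction. ∎

### B.2 Proof of Theorem 4.4(b)

We add a small population of inputs that steers the centroids toward the cubic probe.

**Construction.** Index coordinates by sets $S\subset[M]$ of size $1$ or $3$, and write $\chi_S(v)=\prod_{i\in S}v_i$. Put $p=\varepsilon/4$ and $\Gamma=C_4p^{-5}$, with $C_4$ a large absolute constant.

- With probability $1-p$, the input is *ordinary*. It is drawn as in B.1, and $f_S(x)=M^{|S|/2}\,\mathbb E_s[\Psi_x(s)\chi_S(s)]$.
- With probability $p$, the input is *marked*. Then $y$ is uniform, and $f_S=\Gamma\chi_S(y)$ for $|S|=1$, while $f_S=-\Gamma\chi_S(y)$ for $|S|=3$.

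Ordinary features are a fixed linear image of those in B.1. The bound proved there and Lemma 4.1(b) give $\mathcal V^*(f)\ge c_0$, after decreasing $c_0$.

The Hermite coefficients of $\Psi_x$ in degree $n\in\{1,3\}$ are $O(M^{-n/2})$, so ordinary inputs have $|f_S|\le C$. Flipping row $i$ of $U$ flips exactly the coordinates with $i\in S$. Consequently,
$$\mathbb Ef=0,\qquad\mathbb E[ff^\top\mid\text{ordinary}]\preceq CI,\qquad\mathbb Eff^\top\preceq C\Gamma^2I. \tag{10}$$

Let $w_s=(M^{-|S|/2}\chi_S(s))_S$. Only $O(M^2)$ cubic Hermite basis functions are not multilinear. So for ordinary $x$,
$$\|\langle w_s,f(x)\rangle-\Psi_x\|_2\le CM^{-1/2}. \tag{11}$$

**The centroids.** Put $\beta_j=\sqrt{j!}\,\mathbb E[H_j(t)\operatorname{sign}t]$, so that $\beta_1=-\beta_3=\sqrt{2/\pi}$. The functions $\chi_S(s)\chi_S(y)$, over all $S\subset[M]$, are orthonormal. The coefficient of $y_s(x)$ on each is $\beta_{|S|}M^{-|S|/2}$. These coefficients have squared sum
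$$\sum_j\binom MjM^{-j}\beta_j^2\ \longrightarrow\ \sum_j\frac{\beta_j^2}{j!}=1 .$$
Hence $y_s(x)=\sum_S\beta_{|S|}M^{-|S|/2}\chi_S(s)\chi_S(y)+o(1)$ in $L^2(s,x)$.

The class means are $\pm\mu_s$, where $\mu_s=\mathbb E[y_sf]$. By (10), $|\mu_s|\le C\Gamma$, and the ordinary inputs contribute a vector of norm at most $C$. The expansion above evaluates the marked contribution. For large $M$,
$$\mathbb E|\mu_s-\lambda w_s|^2\le C,\qquad\lambda=p\Gamma\sqrt{2/\pi}. \tag{12}$$

**The error.** If $m\ge\Gamma^4M^3$, each empirical centroid has mean squared error at most $C\Gamma^2M^3/m\le C\Gamma^{-2}$. The NCC intercept therefore satisfies $\mathbb E|b|\le C$.

By (10)–(12), for large $M$ the NCC score at an ordinary test input is $2\lambda\Psi_x(s)+Z$, with $\mathbb E|Z|\le C$. Also, $\Pr(|\Psi_x(s)|\le p^3)\le2p$. Counting every marked test input as an error,
$$\mathrm{err}^{\mathrm{NCC}}_m(f)\le p+2p+\frac{C}{\lambda p^3}\le\varepsilon .\qquad∎$$

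## Appendix C. Proof of Proposition 4.5

Fix a large integer $k$, and split $[M]$ into blocks of size $k$. Let the rows of $\Phi$ consist of a $1/k$-net of the unit sphere of each block. We may take $M\le d\le(3k)^kM$.

Set $f=\Phi\bar y+\Gamma\xi$, where $\xi$ is independent of $y$. Its coordinates are independent, each standard Gaussian with probability $\sqrt k/M$ and zero otherwise.

**Probes are accurate.** Choosing one net vector per block gives $w_s$ with $M/k$ nonzero entries and $|\Phi^\top w_s-s|\le|s|/k$. Its support meets that of $\xi$ with probability at most $k^{-1/2}$. Moreover, $\mathbb E\langle\Phi^\top w_s-s,\bar y\rangle^2\le k^{-2}$ and $\Pr(|t|\le k^{-1/2})\le k^{-1/2}$. The classification error is therefore at most $3k^{-1/2}$.

**No head is aligned.** Fix $B\in\mathbb R^{M\times d}$. Put $n=\lceil Mk^{-1/4}\rceil$, and let $\beta$ be the $n$th largest column norm of $B$. Let $W$ be the span of $B\xi$ and the $n$ longest columns. It is independent of $y$, has dimension at most $n+1$, and satisfies $\operatorname{dist}(Bf,W)\le\beta d$.

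If $\beta=0$, then $Bf\in W$. Otherwise, one of the $n$ longest columns has a Gaussian coefficient with probability at least $1-e^{-k^{1/4}}$. Conditioning on everything except that coefficient shows that $|Bf|\ge\beta\sqrt\Gamma$, outside a further event of probability at most $\Gamma^{-1/2}$. In both cases,
$$\mathbb E\cos^2\angle(Bf,\bar y)\le\frac{2(n+1)}M+\frac{2d^2}\Gamma+e^{-k^{1/4}}+\Gamma^{-1/2}.$$
Take $k$, then $M$, then $\Gamma$ large, and apply Lemma 4.1(b). ∎
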